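# Limits of Signature Generation with Regular Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

A signature generator can be misled by an attacker who hides each of the $n$ invariant tokens of an exploit in a reflecting set of $k$ look-alikes. Venkataraman, Blum and Song showed that this forces about $n\log k$ mistakes, and observed that Winnow nearly meets the bound. Traffic filters, however, commonly run regular expressions and finite automata, and Winnow outputs neither.

In this paper, we determine how large such signatures must be for learning to remain easy. Let $m=nk$, let normal packets contain at most a fraction $d$ of the invariants, and put $\delta=d+1/n$. Regular expressions and nondeterministic automata have a threshold at size $2^{\Theta(\delta^2m)}$, and deterministic automata have one at size $2^{\Theta(\delta m/\log(2/\delta))}$. Below the threshold, every generator whose signatures the attacker knows makes at least $2^{dn}$ mistakes. Above it, allowing a further polynomial factor in size, $O(n\log k)$ mistakes suffice. When the invariants never occur in normal traffic, we find the optimal number of mistakes up to a constant factor. For regular expressions of sufficiently large polynomial size, it is $\Theta(\sqrt{k/\log k})$.

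## 1 Introduction

An automatically generated signature has to be learned from traffic that an attacker partly controls. It then has to be matched against every packet, usually in one pass and with little memory. Analyses of the first task have generally left the second out.

Venkataraman, Blum and Song [15] analyze the first task with *reflecting sets*, groups of tokens that the generator cannot initially tell apart. Their general lower bound is logarithmic in the size of these sets, and their bounds weaken when normal traffic contains only a small fraction of the invariants. They conclude that a flexible representation, such as the linear separators of Winnow [10], resists manipulation much better than a conjunction.

In this work, we ask whether regular expressions are flexible enough. Winnow adds up the weights of the *distinct* tokens in a packet. An attacker may reorder and repeat tokens, and a small automaton cannot remember which ones it has counted. This rules out compiling Winnow directly, but some other algorithm might still do as well with small expressions.

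Our central conclusion is that none does. For each signature format and each overlap with normal traffic, there is a threshold on signature size, which we locate up to a constant factor in the exponent (Theorem 5.2). Below it, the number of mistakes is exponential in the number of invariants that a normal packet may contain. Above it, the logarithmic guarantee returns. The lower bounds place no limit on the time or memory of the generator.

We also analyze the most favorable case, in which no invariant ever appears in normal traffic. Even here, signatures of polynomial size need polynomially many mistakes. Regular expressions need about the square root of the number that deterministic automata need (Theorem 5.3).

The main tool is a theorem about automata. A nondeterministic automaton with $2^b$ states that accepts every permutation of $v$ letters must accept a word with only $O(\sqrt{vb})$ distinct letters. We show that regular expressions attain this bound.

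## 2 Definitions and Overview

We use the model of [15], except that a packet is a sequence of tokens and signatures have bounded size. We write $\log$ for the logarithm to base 2.

### 2.1 Definitions

The set of *tokens* $\Sigma$ is a disjoint union of reflecting sets $C_1,\dots,C_n$, each of size $k\ge2$, and $m=nk$. The *target* $T$ consists of one *critical* token from each $C_i$. A *packet* is a word over $\Sigma$.

Fix an *overlap-ratio* $d\in\{0,\frac1n,\dots,\frac{n-1}n\}$. A packet is *malicious* if it contains every token of $T$, and *normal* if it contains at most $dn$ distinct tokens of $T$. No other packets are presented. The case $d=\frac{n-1}n$ places no restriction on traffic. Throughout,
$$s=dn+1,\qquad \delta=s/n.$$

We consider three signature *formats*: deterministic finite automata (DFAs), nondeterministic finite automata (NFAs), and regular expressions. Expressions are built from tokens and a wildcard by union, concatenation and star. A signature flags the packets that it accepts.

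The *size* of an automaton is its number of states. The size of an expression is one plus its number of *leaves*, that is, occurrences of tokens and wildcards. Every expression has an equivalent NFA of no larger size [8]. For an integer $b\ge1$, a *$b$-bit signature* is one of size at most $2^b$.

### 2.2 Overview of Learning Framework

**Learning model:** In each round, the generator installs a $b$-bit signature, the adversary presents a packet, and the correct label is revealed. We count the rounds in which the signature errs. Our upper bounds use deterministic generators and hold for every target and packet sequence.

**Normal traffic:** As in the theorems of [15, Section 5.3], the overlap-ratio constrains only critical tokens. The other tokens may occur freely in normal packets.

**Adversary knowledge:** The adversary knows the target and the installed signature. For a deterministic generator, the latter follows from knowing the algorithm. For a randomized generator it is an additional assumption, which we examine in Section 4.2.

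**Existence of a small signature:** The conjunction of the critical tokens of $C_1,\dots,C_s$ never errs, and it has a $5s$-bit signature in every format (Lemma A.2). For $b\ge5s$, the only difficulty is finding a correct signature.

## 3 Resolution

In this section we measure how well a signature can count distinct tokens. This quantity governs all of our mistake bounds.

### 3.1 Motivation & Definitions

Call a packet *full* if it contains every token. A full packet is malicious whatever the target is, so a generator that misses one learns nothing from the mistake. A useful signature must therefore accept all full packets. It should also reject packets with few distinct tokens, because a false positive on such a packet excludes few targets.

Nondeterminism helps to reconcile these demands. Every permutation of $v$ tokens has a monotone subsequence of length at least $\sqrt v$ [7]. An NFA of polynomial size can guess this subsequence, and so verify that $\sqrt v$ tokens are distinct while remembering only one.

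**Definition:** For $1\le b\le v$, let
$$G(v,b)=\begin{cases}\sqrt{vb}&\text{for NFAs and regular expressions,}\\ b\log(2v/b)&\text{for DFAs.}\end{cases}$$
The *resolution* of $b$-bit signatures is $\rho=G(m,b)/m$.

### 3.2 Results

The next two theorems show that $G$ is the number of distinct tokens that a signature can verify, up to a constant factor. Proofs of all theorems appear in the appendix.

**Theorem 3.1. (Packets with Few Tokens)** *Let $1\le b\le v$. A $b$-bit signature over $v$ tokens that accepts every full packet also accepts a packet with at most $15\,G(v,b)$ distinct tokens. For NFAs and expressions, it is enough that all permutations are accepted, and the resulting packet has length $v$.*

**Theorem 3.2. (Counting Signatures)** *Let $V\subseteq\Sigma$ have $v\ge2$ tokens, let $100\log v\le b\le v$, and put $g=G(v,b)/300$. In each format there is a $b$-bit signature such that every accepted packet contains at least $g$ distinct tokens of $V$, and every rejected packet omits at least $g$ tokens of $V$.*

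These theorems also have a streaming interpretation. Consider accepting all streams that contain every one of $v$ items, while rejecting those with at most $v/\alpha$ distinct items, where $\alpha>1$. The nondeterministic one-pass space for this task is $\Theta(v/\alpha^2)$, up to an additive $O(\log v)$.

## 4 General Adversarial Model

In this section, we give a lower bound that applies to every generator and every overlap-ratio.

### 4.1 Results

**Theorem 4.1. (Low Resolution)** *Let $1\le b\le m$. For every generator using $b$-bit signatures, deterministic or randomized, there are a target and an adversary for which the expected number of mistakes is at least*
$$\frac12\left(\frac{\delta}{41\rho}\right)^{s}-1.$$

For comparison, a generator can try the $k^s$ conjunctions with one token from each of $C_1,\dots,C_s$, moving on after each mistake. We call these the *candidates*. This makes fewer than $k^s$ mistakes. Substituting $b=O(\log k)$ in Theorem 4.1 shows that small DFAs can barely improve on it.

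**Corollary 4.2. (Polynomial-Size Signatures)** *Fix $n$ and $d$, and let signatures have size $k^{O(1)}$. Generators using DFAs can be forced to make $\Omega((k/\log^2k)^{s})$ mistakes. Generators using NFAs or regular expressions can be forced to make $\Omega((k/\log k)^{s/2})$ mistakes.*

### 4.2 Practical Implications

**Discussion.** For unrestricted traffic, the lower bound of [15] that applies to regular expressions is $n\log k$. At polynomial size, Corollary 4.2 raises it to $k^{n/2-o(1)}$. Every packet in this attack is only $m$ tokens long. For $n\ge3$, small expressions are therefore worse than conjunctions, which can be learned with fewer than $nk$ mistakes. The conjunction learner escapes the bound because it begins by tracking all $m$ tokens at once.

**Secret Signatures.** The assumption that the adversary knows the signature cannot be dropped. Suppose the generator secretly draws a fresh uniform candidate in each round, among those consistent with all labels so far (compare [11]). If a fraction $f_t$ of them err in round $t$, then $\sum_t f_t\le-\sum_t\ln(1-f_t)\le s\ln k$, which bounds the expected mistakes. Hidden randomness changes the general bounds of [15] by a factor of two. With small signatures, it makes an exponential difference.

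## 5 Exploiting Gaps with Small Signatures

Theorem 4.1 says nothing once the resolution exceeds $\delta$. In this section, we show that learning becomes easy within a constant factor of that point.

### 5.1 Results

**Theorem 5.1. (High Resolution)** *In each format:*

*(a) If $100\log m\le b\le m$ and $\rho\ge10^4d$, some generator makes at most $10^4\rho^{-1}\ln k$ mistakes.*

*(b) If $b\ge5m$, some generator makes at most $6(1-d)^{-1}\ln k$ mistakes.*

Part (b) is the usual Winnow argument, included to cover large $d$. Combining Theorems 4.1 and 5.1 gives our main result.

**Theorem 5.2. (Size Threshold)** *Let*
$$b^*=\begin{cases}\delta^2m&\text{for NFAs and regular expressions,}\\ \delta m/\log(2/\delta)&\text{for DFAs.}\end{cases}$$
*There are absolute constants $c,C>0$ such that, for all $n$, $k$ and $d$:*

*(a) If $b\le c\,b^*$, every generator can be forced to make at least $2^{dn}$ mistakes in expectation.*

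*(b) If $b\ge C(b^*+\log m)$, some generator makes at most $\dfrac{6\ln k}{\delta(1-d)}\le 6n\ln k$ mistakes.*

Next we consider invariants that never occur in normal traffic. Here we determine the number of mistakes itself.

**Theorem 5.3. (Zero Overlap)** *Let $d=0$ and $100\log k\le b\le k$. For every $n$, the optimal number of mistakes, deterministic or randomized, is*
$$\Theta\!\left(\sqrt{k/b}+\log k\right)$$
*for NFAs and regular expressions, and*
$$\Theta\!\left(\frac{k}{b\log(2k/b)}+\log k\right)$$
*for DFAs. The implied constants are absolute.*

### 5.2 Practical Implications

A gap in traffic lets the defender use smaller signatures, and the saving depends on the format. For $d\ge1/n$, the fraction of the $m$ presence bits that is needed falls quadratically with $d$ for expressions, and only slightly faster than linearly for DFAs. For any constant $d>0$, learning with polynomially many mistakes requires signatures of size $2^{\Omega(m)}$ once $n$ is much larger than $\log k$.

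Table 1 collects the bounds for fixed $n$ and growing $k$. We have not optimized constants, and the comparison is asymptotic.

| Representation | $d=0$ | General $d$ |
|---|---|---|
| Linear separators [10, 15] | $\Theta(\log k)$ | $\Theta(\log k)$ |
| Conjunctions [15] | $\Theta(k)$ | $\Theta(k)$ |
| Regular expressions, NFAs | $\Theta(\sqrt{k/\log k})$ | between $k^{s/2-o(1)}$ and $k^s$ |
| DFAs | $\Theta(k/\log^2k)$ | $k^{s-o(1)}$ |

*Table 1. Mistakes of the best deterministic generator. In the last two rows, size is limited to a fixed, sufficiently large polynomial in $k$.*

## 6 Related Work

Reflecting sets and the overlap-ratio come from [15], whose representation-dependent bounds concern conjunctions and linear separators. Our weight updates are variants of Littlestone's Winnow [10].

We next discuss learning with restricted hypotheses. The step from Theorem 3.1 to Theorem 4.1 is Angluin's method of approximate fingerprints [2]. She used it to show that the classes of all DFAs and all NFAs cannot be identified in polynomial time from equivalence queries. Our bounds hold for plain conjunctions of tokens, even with a gap in traffic, and have matching thresholds in hypothesis size. Hellerstein et al. [9] give tight bounds for proper learning of DNF. Attias et al. [3] prove computational hardness when the target is a general regular expression.

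The closest work to Section 3 is in streaming. Chakrabarti and Kale [5] show that deterministic $\alpha$-approximation of the number of distinct elements takes $\Omega(v/\alpha)$ space. Stoeckl [13] studies finding an item missing from a stream. Our two DFA arguments adapt the staged halving and staged elimination used there, and we include them as tools. Those lower bounds rely on determinism, and Theorem 3.2 shows that nondeterminism does better. Ben-Basat et al. [4] construct NFAs for exact distinctness. We know of no earlier version of the NFA case of Theorem 3.1.

Finally, several ingredients are borrowed. The letter-by-letter coupling in Theorem 3.1 follows Marton [12]. We couple to two uniform samples instead of one, which makes the error linear in the divergence rather than its square root. The expressions in Theorem 3.2 combine color-coding [1] with the divide-and-conquer expression for permutations in [6]. Their shape was suggested by the block version of the Erdős–Szekeres theorem due to Suk and Zeng [14].

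## 7 Conclusion

We have located the signature size at which learning against reflecting sets passes from exponentially many mistakes to $O(n\log k)$, for regular expressions and for both kinds of finite automata. At zero overlap, we have determined the trade-off between size and mistakes. One question remains open: for expressions of polynomial size and $d>0$, we know only that the exponent of $k$ lies between $s/2$ and $s$.

## A Proofs for Section 3

We begin with two lemmas. For a distribution $\mu$ on a finite set $\Omega$, let $D(\mu)=\ln|\Omega|-H(\mu)$ be its divergence from uniform, with entropy measured in nats.

**Lemma A.1.** *Let $R,R'$ be independent and uniform on $\Omega$. From $R,R'$ and fresh randomness, one can generate $X$ with law $\mu$ such that $\Pr[X\notin\{R,R'\}]\le2D(\mu)$.*

*Proof.* Let $f=|\Omega|\mu$ be the density of $\mu$, and let $h$ be $f$ clipped to $[\frac12,\frac32]$. Expectations below are over a uniform point, so $\mathbb Ef=1$.

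Set $Y=R$ with probability $(1+h(R)-h(R'))/2$, and $Y=R'$ otherwise. Then $Y$ has density $1+h-\mathbb Eh$. Its total variation distance from $\mu$ is
$$\tfrac12\,\mathbb E\big|(f-h)-\mathbb E(f-h)\big|\le\mathbb E|f-h|.$$
Generate $X$ from $Y$ by a maximal coupling, so that $\Pr[X\ne Y]\le\mathbb E|f-h|$.

Let $\psi(x)=x\ln x-x+1\ge0$. For every real $a$, we have $\psi(x)\ge a(x-1)-(e^a-1-a)$, since the right side is the tangent to the convex function $\psi$ at $e^a$. Taking $a=\pm\frac12$ gives $\psi(x)\ge\frac12|x-1|-\frac14$. Hence
$$|f-h|=\max\big(0,|f-1|-\tfrac12\big)\le2\psi(f).$$
Finally, $\mathbb E\psi(f)=D(\mu)$. □

**Lemma A.2.** *(a) Let $K_1,\dots,K_t$ be disjoint nonempty sets of at most $L$ tokens each. The packets containing a token from every $K_i$ have an expression with at most $8^tL$ leaves.*

*(b) Every nonconstant monotone function of the presence of $t$ given tokens has a $5t$-bit signature in each format.*

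*Proof.* (a) Put $E(\{i\})=K_i\Sigma^*$, and for $|I|\ge2$ put
$$E(I)=\bigcup_{I'\subset I,\ |I'|=\lfloor|I|/2\rfloor}E(I')\,E(I\setminus I').$$
The required expression is $\Sigma^*E(\{1,\dots,t\})$. By induction it has at most $8^{t-1}$ factors of the form $K_i\Sigma^*$. Indeed, for $t\ge2$ the count is at most $2^{t-1}\cdot2\cdot8^{\lceil t/2\rceil-1}\le8^{t-1}$, because $t\le3\lfloor t/2\rfloor$. So there are at most $1+8^{t-1}(L+1)\le8^tL$ leaves.

(b) A DFA stores the subset of the $t$ tokens seen so far. An expression takes the union of (a) over the at most $2^t$ minimal accepted subsets, and has size at most $1+16^t\le2^{5t}$. □

### A.1 Proof for Theorem 3.1

*Proof for NFAs and expressions.* It suffices to treat an NFA that accepts all permutations. We cut an accepting run into pieces, and rewrite all the pieces using mostly one small pool of tokens.

Let $\ell=\lceil\sqrt{vb}\,\rceil\le2\sqrt{vb}$. If $\ell>v/2$, then $v<4\sqrt{vb}$ and any permutation will do. So assume $\ell\le v/2$.

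Fix an accepting run for each permutation. Cut a uniformly random permutation at fixed positions into $J=\lceil v/\ell\rceil\le3v/(2\ell)$ pieces $X^1,\dots,X^J$, of lengths $\ell_j\le\ell$. Let $Z_j$ be the pair of states of the run at the two ends of piece $j$. Since $\ln(1-x)\ge-2x$ on $[0,\frac12]$,
$$H(X^j)=\sum_{i=0}^{\ell_j-1}\ln(v-i)\ge\ell_j\ln v-\ell^2/v.$$
Also $H(Z_j)\le2b\ln2\le1.5b$. Let $\mu_{j,z}$ be the law of $X^j$ given $Z_j=z$, viewed as a distribution on all words of length $\ell_j$. Then
$$\mathbb E\,D(\mu_{j,Z_j})=\ell_j\ln v-H(X^j\mid Z_j)\le\ell^2/v+1.5b.$$
By averaging, some permutation has a run with end-state pairs $z_1,\dots,z_J$ such that the laws $\mu_j=\mu_{j,z_j}$ satisfy
$$\sum_jD(\mu_j)\le\frac{3v}{2\ell}\left(\frac{\ell^2}{v}+1.5b\right)\le5.25\sqrt{vb}.$$

Every word in the support of $\mu_j$ labels a path between the two states of $z_j$. These pairs come from a single accepting run. So any concatenation of one word from each support, in order, is accepted.

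Now draw a pool of independent uniform tokens $R_1,R_1',\dots,R_\ell,R_\ell'$. For each $j$, generate a word of length $\ell_j$ from left to right. Obtain letter $i$ by applying Lemma A.1 to $R_i,R_i'$ and to the conditional law of that letter under $\mu_j$, given the earlier letters of the word. Those earlier letters are independent of $(R_i,R_i')$, so the word has law $\mu_j$. By the chain rule, the expected number of its letters outside the pool is at most $2D(\mu_j)$.

The $J$ words share the pool and may be dependent, but their concatenation is always accepted. Its expected number of distinct tokens is at most
$$2\ell+2\sum_jD(\mu_j)\le14.5\sqrt{vb}.$$
Some outcome has at most this many. □

*Proof for DFAs.* Let $\ell=2b+1\le3b$. If $v\le\ell$, any full packet will do. Otherwise we build, in stages, two words $y,y'$ that lead to the same state. Both start empty.

At the start of a stage, let $U$ be the set of tokens missing from $y'$. For states $q,q'$, let $F(q,q')$ be the set of words in $U^\ell$ leading from $q$ to $q'$. Call it *small* if it has fewer than $4^{-b}|U|^\ell$ elements. There are at most $4^b$ pairs of states, so some $z\in U^\ell$ lies in no small set.

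Let $Y$ be the set of tokens of $U$ appended to $y'$ so far in this stage. While $|Y|\le|U|/2$, we have $|Y|^\ell<4^{-b}|U|^\ell$. So some $z'\in U^\ell$ contains a token outside $Y$ and leads from the current state to the same state as $z$. Append $z$ to $y$ and $z'$ to $y'$, and repeat with the same $z$ until $|Y|>|U|/2$.

Each stage at least halves $U$, and adds at most $\ell$ distinct tokens to $y$. Once $|U|\le\ell$, append a list of $U$ to both words. Now $y'$ is full, so $y$ is accepted. Its number of distinct tokens is at most
$$\ell\big(\lceil\log(v/\ell)\rceil+1\big)\le3b\log(2v/b).\qquad\square$$

### A.2 Proof for Theorem 3.2

Note that $b\ge100$. Let $w$ be the power of two with $b/200<w\le b/100$.

*Proof for expressions and NFAs.* Let $u=\lfloor\sqrt{v/(8w)}\rfloor\ge1$. Give each token of $V$ a color in $\{1,\dots,u\}\times\{1,\dots,2w\}$. Call a word *$j$-rich* if it contains tokens of $w$ different colors with first coordinate $j$. The *pattern* of the coloring is the set of words $y_1\cdots y_u$ in which each $y_j$ is $j$-rich.

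The pattern is closed under inserting tokens. The number of distinct tokens of $V$ in any of its words is at least
$$uw\ge\tfrac12\sqrt{vw/8}\ge\sqrt{vb}/80.$$
For each $j$ there are at most $4^w$ choices of $w$ colors. By Lemma A.2(a), the pattern has an expression with at most $u\cdot4^w\cdot8^wv$ leaves.

Fix a sequence of $\lceil v/2\rceil$ distinct tokens of $V$, and choose the colors independently and uniformly. Scan the sequence, collecting $w$ colors for $j=1$, then $w$ colors for $j=2$, and so on. Until the scan finishes, each token supplies a needed color with conditional probability at least $1/(2u)$. On an unending sequence of independent colors, the expected finishing time would be at most $2u^2w\le v/4$. By Markov's inequality, our sequence lies in the pattern with probability at least $\frac12$.

Take $v^2$ independent colorings. There are at most $v^v$ sequences, and $v^v2^{-v^2}<1$. So for some choice of colorings, every such sequence lies in one of the patterns. The union of these patterns accepts every packet with at least $\lceil v/2\rceil$ distinct tokens of $V$. A rejected packet therefore omits more than $v/2\ge g$ of them. The union has size at most $2v^432^w\le2^b$. □

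*Proof for DFAs.* Let $P=\lfloor\frac13\log(v/w)\rfloor$. Since $v/w\ge100v/b$, we have $P\ge\frac13\log(2v/b)$. Take a complete binary tree with $4^Pw$ leaves and height $h\le\log v$. Assign $P$ tokens of $V$ to each leaf, disjointly. This is possible because $4^PwP\le8^Pw\le v$.

The automaton works in phases $1,\dots,P$. In phase $j$ it has $4w$ *active* nodes at depth $\log w+2j$, all initially unmarked. In phase 1 these are all the nodes at that depth. On reading a token below an unmarked active node, it marks that node. It ignores other tokens.

A phase ends when $2w$ nodes are marked. After phase $P$, the automaton enters an accepting sink, its only accepting state. After an earlier phase, it splits the $2w$ unmarked nodes into the leftmost $w$ and the rightmost $w$. It keeps the half with the smaller *span*, where the span of a set of nodes is the union of their paths to the root. The $4w$ grandchildren of this half become active.

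By induction, no token below an unmarked active node has ever been read. Each mark is thus caused by a new token, and an accepted packet has at least $2wP\ge g$ distinct tokens of $V$. A rejected packet leaves more than $2w$ active nodes unmarked, so it omits at least $2wP$ tokens.

It remains to count states. We claim that the span of the active nodes has at most $\tau=12w+h+1$ nodes. Initially it has $8w-1$. At a split, any node in the spans of both halves is an ancestor of the rightmost node of the left half. So the two spans share at most $h+1$ nodes, and the smaller has at most $(\tau+h+1)/2$. Adding $6w$ children and grandchildren gives at most $\tau$, as claimed.

A span is described by two bits per node in preorder, and it determines the active nodes and the phase. The marks take $4w$ more bits. The number of states is at most $2^{2\tau+4w}+1\le2^{28w+2h+3}\le2^b$. □

## B Proofs for Section 4

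### B.1 Proof for Theorem 4.1

*Proof.* Fix the generator's coins, and define a labeled sequence without reference to the target. If the installed signature rejects a full packet, present that packet and label it malicious. Otherwise, present an accepted packet with at most $15\rho m$ distinct tokens, which exists by Theorem 3.1, and label it normal. Every label contradicts the signature.

Now choose $T$ uniformly at random. The malicious labels are always valid. A normal label is invalid only if the packet contains $s$ tokens of $T$. A given set of $s$ tokens lies in $T$ with probability at most $k^{-s}$. For a packet with $g\le15\rho m$ distinct tokens, the label is therefore invalid with probability at most
$$\binom gs k^{-s}\le\left(\frac{15e\rho m}{sk}\right)^s\le p,\qquad\text{where } p=\left(\frac{41\rho}{\delta}\right)^s.$$

The adversary follows the sequence, and stops just before the first invalid label. It causes at least $t$ mistakes with probability at least $1-tp$. The expected number of mistakes is thus at least
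$$\sum_{t\ge1}\max(0,1-tp)\ge\frac1{2p}-1.$$
This holds for all coins, so some fixed target attains the bound in expectation over the coins. □

## C Proofs for Section 5

For $b\le v\le N$, every format satisfies
$$G(N,b)\le2\sqrt{N/v}\;G(v,b).\tag{1}$$
For DFAs, this is because $G(N,b)/G(v,b)\le1+\log(N/v)\le2\sqrt{N/v}$. Taking $v=b$ shows that $\rho\le2$.

The *majority signature* on a weighted set of tokens accepts when the tokens present carry at least half of that set's weight. By Lemma A.2(b), it is a $b$-bit signature if the set has at most $\lfloor b/5\rfloor$ tokens. For $b\ge100$, we have $\lfloor b/5\rfloor\ge b/6$.

**Lemma C.1.** *Let $100\log m\le b\le m$ and $\theta=\rho/2400$. Give the tokens nonnegative weights with total $W>0$. Some $b$-bit signature accepts only packets whose distinct tokens weigh at least $\theta W$, and rejects only packets whose omitted tokens weigh at least $\theta W$.*

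*Proof.* Order the weights as $\lambda_1\ge\dots\ge\lambda_m$. If the first $b$ sum to at least $W/2$, the first $\lfloor b/5\rfloor$ sum to at least $W/12$. Their majority signature works, since $\theta\le1/24$.

Otherwise, choose $v$ with $b<v\le m$ to maximize $\Lambda=\lambda_vG(v,b)$. By (1),
$$\frac W2<\sum_{i>b}\lambda_i\le\sum_{i>b}\frac{\Lambda}{G(i,b)}\le\frac{2\Lambda\sqrt m}{G(m,b)}\sum_{i\le m}i^{-1/2}\le\frac{4\Lambda}{\rho}.$$
Apply Theorem 3.2 to the $v$ heaviest tokens. Any set of at least $G(v,b)/300$ of them weighs at least $\Lambda/300\ge\theta W$. □

### C.1 Proof for Theorem 5.1

*Proof.* Start with weight 1 on every token. Let $W$ be the total weight, and let $Q$ be the geometric mean of the weights of the critical tokens. The potential $\Phi=W/(nQ)$ starts at $k$. It is always at least 1, by the inequality of arithmetic and geometric means. In both parts, a false negative sets the weights of the omitted tokens to zero, which leaves $Q$ unchanged.

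(a) Install the signature of Lemma C.1, and note that $\theta\ge4d$. A false negative multiplies $\Phi$ by at most $1-\theta$. On a false positive, halve the weights of the tokens present. This multiplies $W$ by at most $1-\theta/2$, and $Q$ by at least $2^{-d}$. Either mistake multiplies $\Phi$ by at most $e^{-\theta/4}$. So there are at most $4\theta^{-1}\ln k\le10^4\rho^{-1}\ln k$ mistakes.

(b) Let $\gamma=1-d$. Accept when the omitted tokens weigh at most $\gamma W/2$. This is a $5m$-bit signature by Lemma A.2(b). A false negative multiplies $\Phi$ by at most $1-\gamma/2$. On a false positive, double the weights of the omitted tokens. This multiplies $W$ by at most $1+\gamma/2$, and $Q$ by at least $2^\gamma$. Since $\ln2-\frac12>\frac16$, either mistake multiplies $\Phi$ by at most $e^{-\gamma/6}$. □

### C.2 Proof for Theorem 5.2

*Proof.* Let $L=\log(2/\delta)\ge1$.

(a) Take $c\le\frac12$. For NFAs and expressions, $\rho\le\sqrt c\,\delta$. For DFAs, $x\log(2/x)$ is increasing on $(0,\frac12]$, so
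$$\rho\le\frac{c\delta}{L}\Big(L+\log L+\log\frac1c\Big)\le c\Big(2+\log\frac1c\Big)\delta.$$
For small enough $c$, both bounds are at most $\delta/164$. Theorem 4.1 then gives $\frac124^s-1\ge2^{s-1}=2^{dn}$ mistakes.

(b) If $b\ge5m$, use Theorem 5.1(b). Otherwise replace $b$ by $\min(b,m)$, which is at least $C'(b^*+\log m)$ for $C'=C/5$. We claim that $\rho\ge10^4\delta$ when $C$ is large enough.

For NFAs and expressions, $\rho\ge\sqrt{C'}\,\delta$. For DFAs, put $x=b/m$, so that $\rho=x\log(2/x)\ge x$. If $x\ge10^4\delta$, the claim holds. If not, then $L\le\log(2/x)+14\le15\log(2/x)$, and $\rho\ge xL/15\ge C'\delta/15$.

Theorem 5.1(a) now gives at most $\delta^{-1}\ln k$ mistakes. Finally, $\delta(1-d)=s(n-s+1)/n^2\ge1/n$. □

### C.3 Proof for Theorem 5.3

*Proof.* In each format, the claimed value is $\Theta(k/G(k,b)+\log k)$.

For the upper bound, maintain the set $V\subseteq C_1$ of tokens that may still be critical, and let $v=|V|$. A false negative deletes the omitted tokens. A false positive deletes the tokens present, which is valid because $d=0$. Thus $V$ never becomes empty.

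While $v\ge b$, install the signature of Theorem 3.2. By (1), each mistake decreases $\sqrt v$ by at least
$$\frac{G(v,b)}{600\sqrt v}\ge\frac{G(k,b)}{1200\sqrt k}.$$
So there are at most $1200k/G(k,b)$ such mistakes. Once $v<b$, install the unweighted majority signature on $\min(v,\lfloor b/5\rfloor)$ tokens of $V$. Each mistake deletes at least $v/12$ tokens, so at most $12\ln k$ further mistakes occur.

For the lower bound, we reduce to $n=1$. Write $C_i=\{a_{i,1},\dots,a_{i,k}\}$, and encode each letter $x\in\{1,\dots,k\}$ by the string $a_{1,x}\cdots a_{n,x}$. For the target $\{a_{1,x},\dots,a_{n,x}\}$, the encoding of a word is malicious if the word contains $x$, and has no critical token otherwise. An automaton over $\Sigma$ induces an automaton over $\{1,\dots,k\}$ with the same states, and determinism is preserved. An expression is first converted to an NFA.

Any generator therefore yields a generator for $n=1$ with the same $b$ and no more mistakes. Theorem 4.1 forces that generator to make at least $k/(82\,G(k,b))-1$ mistakes in expectation. For $n=1$, every algorithm can also be forced to make $\frac12\lfloor\log k\rfloor$ mistakes in expectation, by repeatedly presenting a random half of the remaining tokens [15, Theorem 4.2]. The larger of these two bounds is $\Omega(k/G(k,b)+\log k)$. □
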